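\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\I}{\mathcal{I}}

\begin{document}

\title{A short proof that flexibility can hurt\\ FCFS matching near saturation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the dynamic matching model on a connected non-bipartite graph under the First Come First Served policy. The arrival probabilities approach, from inside the stability region, a positive limit at which exactly one independent set is saturated. In this regime, Cadas, Doncel, Fourneau and Bu\v{s}i\'c gave conditions under which a new edge does or does not increase the mean number of items. We give a short proof, which compares the product-form weights of the two systems word by word. Close enough to the limit, the mean increases if the saturated set contains no endpoint of the edge and is adjacent to at least one; the original result requires adjacency to both. The mean decreases if the saturated set contains one endpoint and is not adjacent to the other. The 2020 statement omits this last restriction, and we show on a graph with four nodes that it is false without it.
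\end{abstract}

\section{Introduction}

A Braess paradox occurs when a network performs worse after it is given a new link. The name comes from road traffic, where the cause is the selfish choice of routes. Cadas, Doncel, Fourneau and Bu\v{s}i\'c \cite{CDFB} found a similar effect in dynamic matching models, where items make no choices at all.

In such a model, items arrive one at a time, and a graph on their classes tells which pairs are compatible. Under the First Come First Served (FCFS) policy, a new item leaves at once with the oldest compatible item, and waits if there is none. For example, take the solid edges of Fig.~\ref{fig:paw} and start from an empty system. After arrivals of classes $1$, $4$ and $3$, the last two items have left together and the first is still waiting. If the dashed edge is added, the item left waiting is the one of class $4$.

\begin{figure}[htbp]
\centering
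\begin{tikzpicture}
\node[circle,draw] at (0,0) (1) {$1$};
\node[circle,draw] at (2,0) (2) {$2$};
\node[circle,draw] at (0,2) (3) {$3$};
\node[circle,draw] at (2,2) (4) {$4$};
\draw (1) -- (2);
\draw (2) -- (3);
\draw (2) -- (4);
\draw (3) -- (4);
\draw[dashed] (1) -- (3);
\end{tikzpicture}
\caption{A compatibility graph (solid) and an added edge (dashed).}
\label{fig:paw}
\end{figure}

The main result of \cite{CDFB}, its Theorem~1, concerns stable systems whose arrival probabilities tend to positive limits, in such a way that exactly one independent set $\hat\I$ is \emph{saturated}. This means that, in the limit, items of $\hat\I$ arrive as often as the items compatible with them. The theorem asserts that, near the limit, there is a paradox if both endpoints of the new edge are neighbors of $\hat\I$, and none if $\hat\I$ contains an endpoint. Its proof writes both means as sums over ordered independent sets, reduces their difference to a common denominator, and determines the sign of the constant term of the numerator.

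Our aim is to replace this computation by a familiar fact: an average goes up when the mass we remove has a smaller average. The new edge can only lower the weight of a state in the product form. If its endpoints are neighbors of $\hat\I$, the weight that is lost sits on queues of bounded mean length, whereas the overall mean tends to infinity. So the mean goes up.

In the regime just described, our contributions are as follows.
\begin{itemize}
\item We prove the existence part of \cite[Theorem~1]{CDFB} in full. The same argument applies when one endpoint is a neighbor of $\hat\I$ and the other is any node outside $\hat\I$. This settles part of a case left open in \cite{CDFB}.
\item We prove the non-existence part when $\hat\I$ contains one endpoint and the other is not a neighbor of $\hat\I$.
\item We show that this restriction, which the original proof uses implicitly, cannot be dropped. Without it, the new edge may either increase or decrease the mean.
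\end{itemize}
The only result we quote is the product form of \cite{MBM}. The proof of the theorem needs no formula for either mean, no common denominator and no rate of convergence.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} fixes the notation. Section~\ref{sec:four} presents the counterexample. The whole proof of the theorem is in Section~\ref{sec:arbitrary}, and it does not depend on that example. Section~\ref{sec:extensions} allows several saturated sets, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

The matching model on a general graph is due to Mairesse and Moyal \cite{MM}. Its stationary distribution under FCFS was found by Moyal, Bu\v{s}i\'c and Mairesse \cite{MBM}. In \cite{Comte}, Comte derives it again from the theory of order-independent loss queues, and obtains recursive formulas and a heavy-traffic result. Grouping the states by the order in which the classes first appear, so as to get geometric series, is a standard device. It lies behind the normalization constant of \cite{MBM} and the formula for the mean in \cite{CDFB}, and it gives generating functions for redundancy systems in \cite{CBL}. We borrow it in Lemma~\ref{lem:main}, where only crude bounds are needed.

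The question, the saturation regime and the theorem come from \cite{CDFB}, whose proof is the only earlier one we know. The same authors later published a conference version \cite{CDFB2} and studied other greedy policies in \cite{Greedy}. Our comments concern the preprint of September 2020. We have not compared it with the full text of these later papers, and we claim no priority for the restriction in the non-existence part, which they may already state. A related paradox for bipartite FCFS queues in heavy traffic is observed in \cite{HCG}. The fact about averages that we use is folklore, and is often called the Will Rogers phenomenon.

\section{Model Description}\label{sec:model}

We mostly keep the notation of \cite{CDFB}. The compatibility graph $\G=(\V,\xi)$ is finite, simple, connected and non-bipartite. The classes of successive items are independent, with a common distribution $\alpha$ that is positive on $\V$. Time slots without arrival may be allowed, with a constant probability $\alpha_0<1$, since this does not change the stationary distribution. For $V\subseteq\V$, let $\Ecal(V)$ be the set of nodes adjacent to some node of $V$, and let $|\alpha_V|=\sum_{i\in V}\alpha_i$. Independent sets are non-empty by convention. The stability condition is
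\begin{equation}\label{eq:stability}
|\alpha_\I|<|\alpha_{\Ecal(\I)}|\qquad\text{for every independent set }\I\text{ of }\G.
\end{equation}

A state is the word $w=w_1\cdots w_q$ that lists the classes of the waiting items, oldest first. Its length is $|w|=q$. The state space $\W$ consists of the words, including the empty one, in which no two letters are compatible. We call $\{w_1,\dots,w_l\}$, for $1\le l\le q$, the \emph{prefix sets} of $w$. They are independent sets, and they are nested.

\begin{proposition}[{\cite[Theorem~1]{MBM}}]\label{prop:product}
If \eqref{eq:stability} holds, the FCFS chain on $\W$ is positive recurrent, with stationary distribution $\pi(w)=f(w)/Z$, where
\[
f(w)=\prod_{l=1}^{|w|}\frac{\alpha_{w_l}}{|\alpha_{\Ecal(\{w_1,\dots,w_l\})}|}
\qquad\text{and}\qquad Z=\sum_{w\in\W}f(w).
\]
\end{proposition}

We call $f(w)$ the \emph{weight} of $w$. The empty word has weight $1$, so $Z\ge1$. The stationary number of items $Q$ has mean $\E[Q]=Z^{-1}\sum_{w\in\W}|w|f(w)$.

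Let $i^\ast$ and $j^\ast$ be distinct non-adjacent nodes, and let $\overline\G$ be $\G$ with the edge $(i^\ast,j^\ast)$ added. A bar marks the quantities that refer to $\overline\G$. We set $\overline f(w)=0$ if $w$ contains both $i^\ast$ and $j^\ast$, since such a word is no longer a state. Any independent set $\I$ of $\overline\G$ is independent in $\G$ and satisfies $\Ecal(\I)\subseteq\overline\Ecal(\I)$. Hence \eqref{eq:stability} carries over to $\overline\G$, and
\begin{equation}\label{eq:monotone}
0\le\overline f(w)\le f(w)\qquad\text{for all }w\in\W.
\end{equation}
As in \cite{CDFB}, a \emph{Braess paradox} is the inequality $\E[\overline Q]>\E[Q]$.

\section{A Graph with Four Nodes}\label{sec:four}

We begin with an example that limits what a general theorem can say. Take the graph of Fig.~\ref{fig:paw} with the added edge $(1,3)$. Fix $c>0$ and let
\begin{equation}\label{eq:example}
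(\alpha_1,\alpha_2,\alpha_3,\alpha_4)=\frac{(1,\;2,\;c+\delta,\;c+1-\delta)}{2c+4},\qquad 0<\delta\le\tfrac12 .
\end{equation}
The table gives the gap between the two sides of \eqref{eq:stability}, multiplied by $2c+4$, for every independent set of each graph.
\[
\begin{array}{c|cccccc}
 &\{1\}&\{2\}&\{3\}&\{4\}&\{1,3\}&\{1,4\}\\ \hline
\G&1&2c&3-2\delta&1+2\delta&2-2\delta&2\delta\\
\overline\G&c+1+\delta&2c&4-2\delta&1+2\delta&\text{--}&2\delta
\end{array}
\]
Both systems are stable, and $\{1,4\}$ is the only set whose gap vanishes as $\delta\to0$. This set contains the endpoint $1$ of the new edge, and the endpoint $3$ is already one of its neighbors.

\begin{proposition}\label{prop:example}
For the model of Fig.~\ref{fig:paw} with the arrivals \eqref{eq:example},
\[
\lim_{\delta\to0}\bigl(\E[\overline Q]-\E[Q]\bigr)=\frac{c-2}{4}.
\]
\end{proposition}

\begin{proof}
The computation is given in Appendix~\ref{app:example}.
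\end{proof}

For $c=3$ there is thus a paradox for all small $\delta$, although the saturated set contains an endpoint of the new edge. For $c=1$ and small $\delta$ there is none.

\section{Arbitrary Graphs}\label{sec:arbitrary}

We now return to a general graph. All limits are taken as $\delta\to0$, in the following regime.

\begin{assumption}\label{ass:limit}
The distribution $\alpha$ depends on a parameter $\delta\in(0,\overline\delta]$, satisfies \eqref{eq:stability} for each $\delta$, and tends to a limit $a$ with $a_i>0$ for all $i\in\V$.
\end{assumption}

Then $|a_\I|\le|a_{\Ecal(\I)}|$ for every independent set $\I$, and we call $\I$ \emph{saturated} if equality holds. The setting of \cite{CDFB} is the special case where $\alpha$ is affine in $\delta$ and exactly one set is saturated. We call a word of $\W$ \emph{light} if none of its prefix sets is saturated.

\begin{lemma}\label{lem:main}
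Under Assumption~\ref{ass:limit}, $\E[Q]$ is finite for each $\delta$. Moreover:
\begin{itemize}
\item[(a)] the sum $\sum_{w\text{ light}}|w|f(w)$ stays bounded as $\delta\to0$;
\item[(b)] if $\G$ has a saturated set, then $\E[Q]\to\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
Split the non-empty words into finitely many groups, according to the order $(i_1,\dots,i_k)$ in which their distinct letters first appear. The words of one group all have the prefix sets $\I_l=\{i_1,\dots,i_l\}$, $1\le l\le k$. They factor uniquely as $i_1u_1\cdots i_ku_k$, where $u_l$ is an arbitrary word on $\I_l$, and each letter of $i_lu_l$ has denominator $|\alpha_{\Ecal(\I_l)}|$ in $f$. Summing a geometric series of ratio $z|\alpha_{\I_l}|/|\alpha_{\Ecal(\I_l)}|$ for each $u_l$ gives
\begin{equation}\label{eq:group}
\sum_{w\text{ in the group}}z^{|w|}f(w)=\prod_{l=1}^k\frac{z\,\alpha_{i_l}}{|\alpha_{\Ecal(\I_l)}|-z|\alpha_{\I_l}|}
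\end{equation}
for every $z>0$ that makes the denominators positive. For fixed $\delta$, some $z>1$ does so by \eqref{eq:stability}. Since $|w|\le z^{|w|}/(z-1)$, the mean $\E[Q]$ is finite.

(a) Fix $z>1$ such that $z|a_\I|<|a_{\Ecal(\I)}|$ for every unsaturated independent set $\I$. For a group of light words, \eqref{eq:group} then holds for small $\delta$ and has a finite limit. We conclude again with $|w|\le z^{|w|}/(z-1)$.

(b) In \eqref{eq:group}, take $z=1$ and let $i_1,\dots,i_k$ list a saturated set. The $l$-th factor is at least $\alpha_{i_l}$ and the last one tends to infinity, so $Z\to\infty$. The weight of any fixed word has a finite limit, so its stationary probability tends to $0$. Hence $\mathbb P(Q\le m)\to0$ for every $m$, and $\E[Q]\to\infty$.
\end{proof}

This is all that the main result requires.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:limit} holds and that $\G$ has exactly one saturated set $\hat\I$.
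\begin{itemize}
\item[(i)] If $\hat\I$ contains neither $i^\ast$ nor $j^\ast$, and at least one of them is in $\Ecal(\hat\I)$, then $\E[\overline Q]>\E[Q]$ for all sufficiently small $\delta$.
\item[(ii)] If $\hat\I$ contains one of $i^\ast,j^\ast$, and the other is not in $\Ecal(\hat\I)$, then $\E[\overline Q]<\E[Q]$ for all sufficiently small $\delta$. This includes the case where $\hat\I$ contains both.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\mu=\E[Q]$. By Lemma~\ref{lem:main}(b), $\mu\to\infty$.

(i) Say $j^\ast\in\Ecal(\hat\I)$. We first check that only light words lose weight. If $w$ is not light, then $\hat\I$ is one of its prefix sets, so each prefix set $\I$ of $w$ satisfies $\I\subseteq\hat\I$ or $\I\supseteq\hat\I$. In the first case, $\I$ contains neither endpoint. In the second, $j^\ast$ is already in $\Ecal(\I)$, and therefore not in $\I$. In both cases $\I$ stays independent in $\overline\G$ and gains no neighbor. Hence $\overline f(w)=f(w)$.

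On the other hand, the two-letter word $i^\ast j^\ast$ loses all its weight, which is at least $\alpha_{i^\ast}\alpha_{j^\ast}$. Using $\sum_{w}(\mu-|w|)f(w)=0$, and then these two facts with \eqref{eq:monotone}, we get
\[
\overline Z\,\bigl(\E[\overline Q]-\mu\bigr)
=\sum_{w\in\W}(\mu-|w|)\bigl(f(w)-\overline f(w)\bigr)
\;\ge\;\mu\,\alpha_{i^\ast}\alpha_{j^\ast}-\sum_{w\text{ light}}|w|f(w).
\]
On the right, the first term tends to infinity and the sum is bounded by Lemma~\ref{lem:main}(a). So $\E[\overline Q]>\mu$ for small $\delta$.

(ii) If a set $\I$ were saturated in $\overline\G$, we would have
\[
|a_\I|\le|a_{\Ecal(\I)}|\le|a_{\overline\Ecal(\I)}|=|a_\I|.
\]
This forces $\I=\hat\I$ and, as $a$ is positive, $\overline\Ecal(\hat\I)=\Ecal(\hat\I)$. But by hypothesis the new edge gives $\hat\I$ a new neighbor. So $\overline\G$ has no saturated set, and all its words are light. By Lemma~\ref{lem:main}(a) applied to $\overline\G$, and since $\overline Z\ge1$, the mean $\E[\overline Q]$ stays bounded while $\mu\to\infty$.
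\end{proof}

We close the section by comparing this statement with \cite[Theorem~1]{CDFB}.

\begin{remark}
The existence part there assumes that no independent set containing $i^\ast$ or $j^\ast$ includes $\hat\I$. This is equivalent to $i^\ast,j^\ast\in\Ecal(\hat\I)$, because $\hat\I\cup\{i\}$ is independent exactly when $i\notin\Ecal(\hat\I)$. It is therefore contained in (i). Part (i) also covers, for small $\delta$, the six-node example that is only checked numerically in \cite[Section~5]{CDFB}. There $\hat\I=\{5\}$, the new edge is $(1,2)$, and $5$ is adjacent to $1$ but not to $2$.
\end{remark}

\begin{remark}
The non-existence part there is stated whenever $\hat\I$ contains an endpoint. It differs from (ii) only when the other endpoint is in $\Ecal(\hat\I)$, that is, when $\hat\I$ is still saturated in $\overline\G$. The original proof does not apply in that case. It needs the factor that multiplies the numerator of its term $B$ to have a positive constant term, and this factor includes $|\alpha_{\overline\Ecal(\hat\I)}|-|\alpha_{\hat\I}|$. If the uniqueness assumption of \cite{CDFB} is meant to exclude this case, as Remark~1 there may suggest, then (ii) gives the whole of the original assertion. If it is not, the assertion is false, by Proposition~\ref{prop:example} with $c=3$.
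\end{remark}

\section{Extensions}\label{sec:extensions}

The authors of \cite{CDFB} point out that their argument allows several saturated sets of the same kind. So does ours, since Lemma~\ref{lem:main} does not depend on their number.

\begin{proposition}
Suppose that Assumption~\ref{ass:limit} holds and that $\G$ has at least one saturated set. If every saturated set satisfies the hypothesis of Theorem~\ref{thm:main}(i), there is a Braess paradox for all small $\delta$. If every saturated set satisfies the hypothesis of Theorem~\ref{thm:main}(ii), there is none for small $\delta$.
\end{proposition}

\begin{proof}
In the proof of (i), let $\hat\I$ be any saturated prefix set of the word $w$. In the proof of (ii), let $\hat\I$ be the set $\I$, which the displayed inequalities show to be saturated in $\G$. Nothing else changes.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

Near a positive limit with one saturated set, the two parts of Theorem~\ref{thm:main} have simple causes. In the first, the new edge removes weight only from light words, which are short on average, and the mean rises. In the second, it removes the saturation, and the mean becomes bounded.

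Two positions of the new edge lie outside the theorem. If it joins $\hat\I$ to $\Ecal(\hat\I)$, Proposition~\ref{prop:example} shows that the answer can depend on the arrival probabilities, even when the graph, the edge and $\hat\I$ are fixed. We have not treated the case where both endpoints are outside $\hat\I\cup\Ecal(\hat\I)$, nor that of several saturated sets of different kinds.

\appendix

\section{Proof of Proposition~\ref{prop:example}}\label{app:example}

The weights do not change when $\alpha$ is multiplied by a constant, so we may compute with $\alpha=(1,2,c+\delta,c+1-\delta)$. Let $t=\alpha_1+\alpha_4=c+2-\delta$. In both graphs, the neighbors of $\{1,4\}$ have total mass $t+2\delta$, and the words that are not light form the two groups $(1,4)$ and $(4,1)$. By \eqref{eq:group}, in either graph and for $z$ near $1$,
\[
F(z):=\sum_wz^{|w|}f(w)=L(z)+\frac{P(z)}{t+2\delta-zt},
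\]
where $L(z)$ is the sum over the light words and
\[
P(z)=z^2\alpha_1\alpha_4\left(\frac1{|\alpha_{\Ecal(\{1\})}|-z\alpha_1}+\frac1{|\alpha_{\Ecal(\{4\})}|-z\alpha_4}\right).
\]
Write $L,P,L',P'$ for the values of these two functions and of their derivatives at $z=1$. Their denominators involve only the gaps of unsaturated sets, so all four are continuous at $\delta=0$. We have
\[
F(1)=L+\frac{P}{2\delta},\qquad F'(1)=L'+\frac{P'}{2\delta}+\frac{tP}{(2\delta)^2},\qquad \E[Q]=\frac{F'(1)}{F(1)}.
\]
Therefore
\begin{equation}\label{eq:constant}
\E[Q]-\frac{t}{2\delta}=\frac{2\delta L'+P'-tL}{2\delta L+P}\;\longrightarrow\;\left.\frac{P'-tL}{P}\right|_{\delta=0}.
\end{equation}
We evaluate this limit in each graph, using \eqref{eq:group} and the table of Section~\ref{sec:four} with $\delta=0$.

In $\G$, the light words are the empty word and the groups $(1)$, $(2)$, $(3)$, $(4)$, $(1,3)$ and $(3,1)$. In this order, they give
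\[
L=1+1+\frac1c+\frac c3+(c+1)+\frac c2+\frac c6=\frac{(c+1)(2c+1)}{c}.
\]
Also $P=2(c+1)$ and $P'=(c+1)(c+6)$. The limit in \eqref{eq:constant} is
\[
\frac{c+6}{2}-\frac{(c+2)(2c+1)}{2c}=\frac12-\frac c2-\frac1c.
\]

In $\overline\G$, the groups $(1,3)$ and $(3,1)$ disappear, and
\[
\overline L=1+\frac1{c+1}+\frac1c+\frac c4+(c+1).
\]
Also $\overline P=c+2=t$ and
\[
\overline P{}'=2(c+2)+\frac1{c+1}+(c+1)^2=(c+2)\left(c+2+\frac1{c+1}\right).
\]
The limit in \eqref{eq:constant} is now
\[
c+2+\frac1{c+1}-\overline L=-\frac c4-\frac1c.
\]

The term $t/(2\delta)$ is the same in the two graphs. Subtracting the first limit from the second gives $\E[\overline Q]-\E[Q]\to(c-2)/4$. \qed

\end{document}
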